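# Minimax limits for interactive *Q*-learning with random slopes

Claude

*Autonomous unpublished manuscript*

## Summary

Interactive Q-learning estimates the first-stage Q-function at the root-$n$ rate by assuming a location-scale model for the second-stage treatment contrast. We determine how much of this accuracy survives when that assumption fails because the intermediate covariates depend on $d$ baseline covariates through patient-specific slopes. We consider two-stage randomized trials with bounded variables, a correct and well-conditioned linear second-stage model, a baseline density bounded above and below on a cube, and random coefficients that are independent of the baseline covariates but otherwise unspecified. For each fixed $d$ we find, up to constant factors, the minimax regret, integrated mean squared error and mean squared error at an interior point. Root-$n$ regret is attainable if and only if $d\le 2$. If the contrast lies within $t$ of zero with conditional probability $O(t^\alpha)$, where $0\le\alpha\le1$, and if $d>2+\alpha$, the minimax integrated mean squared error is of order $n^{-(d+3)/(2d+1-\alpha)}$. With two slopes and no such condition, the minimax pointwise mean squared error is of order $n^{-1}(\log\log n)^2$. With three or more slopes, there are departures from a location-scale model that no diagnostic can detect and that invalidate confidence intervals of root-$n$ length.

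**Some key words:** Dynamic treatment regime; Margin condition; Minimax rate; Random coefficient model.

## 1. Introduction

The best initial treatment for a patient depends on how much can be gained by choosing the next treatment well. In a two-stage study this gain is the conditional mean of the absolute second-stage treatment contrast. Q-learning estimates it by regressing a maximized outcome on baseline information (Murphy, 2005). Laber et al. (2014) observed that this regression is rarely linear, and proposed modeling the contrast first and taking its absolute value afterwards. Their method, IQ-learning, is root-$n$ consistent when the contrast follows a location-scale model with parametric mean and variance. They suggest checking the model by comparing the skewness, kurtosis or density of the residuals across strata.

In their generative examples, the intermediate covariates are linear in the baseline covariates, with slopes shared by all patients on the same treatment. We ask what happens when the slopes vary between patients. The contrast still has a linear mean and a quadratic variance, but the shape of its distribution changes with the baseline covariates, and the first-stage Q-function becomes nonparametric.

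For the bounded randomized trials specified in Section 2·1, the answer depends sharply on the number $d$ of random slopes. If $d\le2$, the location-scale assumption can be discarded with no loss in the order of the regret or of the integrated error. If $d\ge3$, no method retains the root-$n$ rate, and the assumption cannot be checked to the accuracy that root-$n$ inference requires. Our upper and lower bounds match in every dimension.

The closest existing rate comes from neural network regression. Our Q-functions lie in the variation space of shallow rectified linear networks, over which the minimax squared error of regression is $n^{-(d+3)/(2d+3)}$ up to logarithmic factors (Parhi and Nowak, 2023; Yang and Zhou, 2024). The integrated rates below are polynomially faster for every $d$, because they use the distribution of the contrast and not only one conditional mean. Work on nonparametric random coefficient regression has concentrated on the law of the coefficients (Beran and Hall, 1992; Hoderlein et al., 2010; Holzmann and Meister, 2020; Gaillac and Gautier, 2022). Escanciano (2020) showed, under regularity conditions, that the mean of a function of the coefficients has a finite efficiency bound only if that function is continuous. Our function is Lipschitz, so this criterion does not decide the question.

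Several of our tools are borrowed. Polynomial approximation of the absolute value was used for estimation by Lepski et al. (1999) and Cai and Low (2011), and Lee et al. (2023) applied the idea to optimal policy values. Regression of powers of the response in random coefficient models appears in Beran and Hall (1992). One of our lower bounds uses nearly orthogonal ridge functions in the manner of Siegel and Xu (2024).

## 2. IQ-Learning with Random Slopes

### 2·1. Setup

We observe $n$ independent copies of $(X_1,A_1,X_2,A_2,Y)$. Here $X_1\in\mathbb R^d$ and $X_2\in\mathbb R^{d_2}$ are baseline and intermediate covariates, $A_1,A_2\in\{-1,1\}$ are treatments, and larger outcomes $Y$ are preferred. With $H_2=(X_1,A_1,X_2)$, define the main effect $\mu$, the contrast $\Delta$ and the Q-functions by

$$
\begin{aligned}
Q_2(H_2,A_2)&=E(Y\mid H_2,A_2)=\mu(H_2)+A_2\Delta(H_2),\\
Q_1(x,a)&=E\{\mu(H_2)+|\Delta(H_2)|\mid X_1=x,A_1=a\}.
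\end{aligned}
$$

Fix $d,d_2\ge1$, $\alpha\in[0,1]$, and a constant $K$ that is sufficiently large in terms of $d$ and $d_2$. Let $\mathscr P_\alpha$ be the set of laws satisfying the following conditions.

**(M1)** The density of $X_1$ on $\mathcal X=[-1,1]^d$ lies between $1/K$ and $K$. Each treatment is assigned by a fair coin, independently of the past.

**(M2)** $X_2=\xi+\zeta X_1$, where the random vector $\xi$ and random matrix $\zeta$ have entries bounded by $K$ in absolute value. Given $A_1$, the pair $(\xi,\zeta)$ is independent of $X_1$. Its law is unknown and may depend on $A_1$.

**(M3)** $|Y|\le K$. With $\bar H=(1,X_1^\top,X_2^\top)^\top$, we have $\mu(H_2)=\bar H^\top\beta_{0,A_1}$ and $\Delta(H_2)=\bar H^\top\beta_{1,A_1}$. The eigenvalues of $E(\bar H\bar H^\top\mid A_1)$ are at least $1/K$.

**(M4)** $\mathrm{pr}\{|\Delta(H_2)|\le t\mid X_1=x,A_1=a\}\le Kt^\alpha$ for all $x\in\mathcal X$, $a\in\{-1,1\}$ and $t>0$.

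Condition (M4) is a conditional form of the margin condition of Qian and Murphy (2011). It holds with $\alpha=1$ if the conditional density of the contrast is at most $K/2$. For $\alpha=0$ it is vacuous, so $\mathscr P_0$ includes the nonregular laws under which $\Delta(H_2)=0$ with positive probability. The classes satisfy $\mathscr P_1\subset\mathscr P_\alpha\subset\mathscr P_0$.

### 2·2. Failure of the Location-Scale Model

Take $d=d_2=1$, $\mu=0$ and $\Delta(H_2)=X_2$. Let $\zeta$ be a random sign and let $\xi$ be independent and uniform on $[-1/2,1/2]$. Given $X_1=x$, the contrast has mean zero and variance $x^2+1/12$, so a location-scale model would force $Q_1(x,a)$ to be proportional to $(x^2+1/12)^{1/2}$. In fact $Q_1(x,a)=x^2+1/4$ for $|x|\le1/2$, and $Q_1(x,a)=|x|$ otherwise. Neither the linear model for $Q_1$ nor the location-scale model is correct.

What remains true under (M2) and (M3) is that every polynomial in the contrast has a polynomial regression on $X_1$, of no greater degree. We therefore decompose the absolute value into polynomials and fit a correctly specified linear model to each.

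### 2·3. Polynomial Working Models

For an integer $N\ge1$ and $|z|\le1$, let

$$
F_N(z)=\left[\frac{\sin\{(2N+1)\arcsin z\}}{(2N+1)z}\right]^2 .
$$

This is an even polynomial of degree $4N$. The ratio in brackets is the average of $\cos(2k\arcsin z)$ over $|k|\le N$. Hence, for an absolute constant $C$,

$$
0\le F_N(z)\le\min\{1,(Nz)^{-2}\},\qquad 1-F_N(z)\le C(Nz)^2. \tag{1}
$$

Let $k_N$ be the probability density on $[-1,1]$ proportional to $F_N^2$. By (1), $k_N(z)\le CN(1+N|z|)^{-4}$. Define

$$
p_N(z)=2z\int_0^z k_N(s)\,ds,\qquad e_N(z)=|z|-p_N(z)=2|z|\int_{|z|}^1k_N(s)\,ds .
$$

Then $p_N$ is a polynomial of degree at most $10N$, $0\le p_N(z)\le|z|$, and

$$
0\le e_N(z)\le C|z|(1+N|z|)^{-3},\qquad \int_{-1}^1|e_N'(z)|\,dz\le C/N. \tag{2}
$$

Put $f_0=p_1$ and $f_j=p_{2^j}-p_{2^{j-1}}$ for $j\ge1$. With $T=2^J$ and $b_j(z)=2^j|z|(1+2^j|z|)^{-3}$, we have

$$
|z|=\sum_{j=0}^Jf_j(z)+e_T(z),\qquad |f_j(z)|\le C2^{-j}b_j(z),\qquad \sum_{j\ge0}b_j(z)\le C. \tag{3}
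$$

The terms of high degree need large regression models, but they are small and are concentrated on patients whose contrast is near zero.

### 2·4. Multiscale IQ-Learning

The estimator is computed as follows.

**MQ1** On the first half of the sample, fit the second-stage model by least squares within each arm of $A_1$. Project the coefficients onto the ball of radius $K^{3/2}$, obtaining $\hat\mu$ and $\hat\Delta$.

**MQ2** On the second half, work within each arm $a$. Write $X=X_1$ and $Z=\hat\Delta(H_2)/C_0=U+V^\top X$, where the constant $C_0$ is large enough to ensure $|U|+\|V\|_1\le1$.

a. Regress $\hat\mu(H_2)$ linearly on $X$, obtaining $\hat L(x,a)$.

b. For $j=0,\ldots,J$, regress $f_j(Z)$ on the polynomials in $X$ of degree at most $10\cdot2^j$. Let $\hat q_j(x)=\sum_iw_{ji}(x)f_j(Z_i)$ be the fitted value. Replace it by zero if it is not estimable or if $\sum_iw_{ji}(x)^2>1$.

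c. Either set $\hat g=0$, or fit $e_T(Z)$ by least squares over the class $\mathcal C$ of functions $g(x)=\int e_T(u+v^\top x)\,dG(u,v)$ satisfying $\sup_{\mathcal X}g\le C_1T^{-1-\alpha}$. Here $G$ ranges over probability measures on $\{|u|+\|v\|_1\le1\}$, and $C_1$ is a large constant.

d. Set $\hat Q_1(x,a)=\hat L(x,a)+C_0\{\sum_j\hat q_j(x)+\hat g(x)\}$, truncated to $[-K,K]$.

**MQ3** Let $\hat\pi_1(x)$ maximize $\hat Q_1(x,\cdot)$, and let $\hat\pi_2$ be the sign of $\hat\Delta$.

The proofs specify $T$ and the choice in Step MQ2c. One case, pointwise estimation with $(d,\alpha)=(2,0)$, needs the modified transformations of Section S3.

### 2·5. Minimax Theory

Fix an interior point $x_0$ of $\mathcal X$ and a treatment $a_0$. Let $E^\pi(Y)$ be the mean outcome under the regime $\pi$. The minimax pointwise risk, integrated risk and regret are

$$
\begin{aligned}
R_n^{\rm pt}&=\inf_{\hat Q_1}\sup_{\mathscr P_\alpha}E\{\hat Q_1(x_0,a_0)-Q_1(x_0,a_0)\}^2,\\
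R_n^{\rm int}&=\inf_{\hat Q_1}\sup_{\mathscr P_\alpha}E\{\hat Q_1(X_1,A_1)-Q_1(X_1,A_1)\}^2,\\
R_n^{\rm reg}&=\inf_{\hat\pi}\sup_{\mathscr P_\alpha}E\Big\{\sup_\pi E^\pi(Y)-E^{\hat\pi}(Y)\Big\}.
\end{aligned}
$$

The infima are over all estimators, and $(X_1,A_1)$ in the second line is a new observation. The constants $c$ and $C$, and those implicit in $\asymp$, may depend on $(d,d_2,\alpha,K,x_0)$ but not on $n$. All proofs are in the Supplementary Material below.

**Theorem 1** (Pointwise risk). *Under (M1)–(M4), as $n\to\infty$,*

$$
R_n^{\rm pt}\asymp
\begin{cases}
n^{-1}, & d<2+\alpha,\\
n^{-1}(\log\log n)^2, & (d,\alpha)=(2,0),\\
n^{-1}\log n, & (d,\alpha)=(3,1),\\
n^{-2(1+\alpha)/(d+\alpha)}, & d>2+\alpha.
\end{cases}
$$

**Theorem 2** (Integrated risk and regret). *Under (M1)–(M4), as $n\to\infty$,*

$$
R_n^{\rm int}\asymp(R_n^{\rm reg})^2\asymp
\begin{cases}
n^{-1}, & d\le2,\\
n^{-1}\log n, & (d,\alpha)=(3,1),\\
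n^{-(d+3)/(2d+1-\alpha)}, & d>2+\alpha.
\end{cases}
$$

For $d\ge3$, the loss of the root-$n$ rate already occurs arbitrarily close to a smooth location-scale model.

**Proposition 1** (Undetectable misspecification). *Let $d\ge3$. There exist $P_*\in\mathscr P_1$, under which the contrast follows a location-scale model with an infinitely differentiable residual density, and laws $P_n\in\mathscr P_1$ such that:*

1. *the first four conditional moments of the contrast given $(X_1,A_1)$ are the same under $P_n$ and $P_*$;*
2. *the total variation distance between $P_n^{\otimes n}$ and $P_*^{\otimes n}$ tends to zero;*
3. *the values of $n^{1/2}Q_1(x_0,a_0)$ under $P_n$ and $P_*$ differ by an amount tending to infinity.*

The last result shows that the maximized outcome used by Q-learning does not carry enough information to attain the rates in Theorem 2.

**Proposition 2** (Maximized outcomes). *Let $d_2\ge2$, and let $\tilde Y=\max_{a_2}Q_2(H_2,a_2)$ be computed from the true $Q_2$. Any estimator of $Q_1$ that depends only on the $n$ triples $(X_1,A_1,\tilde Y)$ has maximum integrated risk over $\mathscr P_1$ at least $cn^{-(d+3)/(2d+3)}$. Any regime whose first-stage rule depends only on these triples has maximum regret at least $cn^{-(d+3)/(4d+6)}$.*

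*Remark 1.* By Proposition 1, no diagnostic has asymptotic power against $P_n$ beyond its size under $P_*$. Moreover, if an interval for $Q_1(x_0,a_0)$ has length $O_p(n^{-1/2})$ under $P_*$, its coverage probabilities under $P_*$ and $P_n$ sum to at most $1+o(1)$. This applies to Wald intervals based on Theorem 2 of Laber et al. (2014). In contrast, when $d<2+\alpha$, Theorem 1 and Chebyshev's inequality give conservative intervals of length $O(n^{-1/2})$ that are valid uniformly over $\mathscr P_\alpha$.

*Remark 2.* The familiar effect of contrasts near zero is to make estimators nonregular through the estimation of $Q_2$ (Robins, 2004). Here they also slow the optimal rate, and they do so when $Q_2$ is known: all our lower bounds use a known $Q_2$ and noiseless outcomes. For $d=3$, removing the margin condition changes the integrated risk from order $n^{-1}\log n$ to order $n^{-6/7}$.

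*Remark 3.* Condition (M2) includes bounded versions of the fixed-slope examples of Laber et al. (2014), but it does not include every location-scale model. Our estimators use $K$ and $\alpha$. We do not address adaptation to these constants, unbounded covariates or finite-sample performance.

## Supplementary Material

### S1. Reduction to a scalar problem

By (M3), the true coefficient vector in each arm has norm at most $K^{3/2}$. Let $\delta$ be the supremum of $|\hat\mu-\mu|+|\hat\Delta-\Delta|$ over the bounded range of $H_2$. Hoeffding's inequality, applied to the entries of the normal equations, gives $\mathrm{pr}(\delta>t)\le C\exp(-cnt^2)$. In particular, $E(\delta^2)\le C/n$. Replacing $(\mu,\Delta)$ by $(\hat\mu,\hat\Delta)$ changes $Q_1$ by at most $\delta$.

Since $\hat Q_1$ is truncated, events of probability $O(1/n)$ may be ignored. Condition on the first half of the sample and on the first-stage treatments in the second half, and suppose each arm of the second half contains at least $n/8$ subjects. Step MQ2a is a correctly specified regression of fixed dimension. Outside the exponentially unlikely event that its design is ill-conditioned, it contributes $O(1/n)$ to both risks.

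It remains to estimate $q(x)=E|U+V^\top x|$ from independent copies of $(X,Z)$, where $(U,V)$ is independent of $X$. We again write $n$ for their number.

When $d=1$ we take $\alpha=0$, the largest model. When $\alpha>0$, each choice of $T$ below is $O(n^{1/(2+\alpha)})$, so we may assume $\delta\le1/T$. In every case, (M4) then gives $\mathrm{pr}(|Z|\le t\mid X=x)\le Ct^\alpha$ for $t\ge1/T$. Splitting the range of $|Z|$ at the points $2^i/N$ gives $E\{(1+N|Z|)^{-2}\mid X=x\}\le CN^{-\alpha}$ for $N\le T$. By (2) and (3), for $j\le l\le J$ and all $x\in\mathcal X$,

$$
\begin{gathered}
E\{|f_j(Z)|\mid X=x\}\le C2^{-j(1+\alpha)},\qquad E\{e_T(Z)\mid X=x\}\le CT^{-1-\alpha},\\
E\{|f_j(Z)f_l(Z)|\mid X=x\}\le C2^{-j-l(1+\alpha)}.
\end{gathered}\tag{4}
$$

The regret of a regime is the sum of its nonnegative losses at the two stages. For the regime in Step MQ3, the second-stage loss is at most $2\delta$, and the first-stage loss is at most $\sum_aE|\hat Q_1(X_1,a)-Q_1(X_1,a)|$. The upper bounds on regret therefore follow from those on integrated risk. By the same inequality, a lower bound on first-stage loss implies the corresponding lower bound on integrated risk.

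### S2. The polynomial regressions

Let $h_N(x)$ be the minimum of $\sum_iw_i^2$ over weights satisfying $\sum_iw_iP(X_i)=P(x)$ for all polynomials $P$ of degree at most $N$. Set $h_N(x)=\infty$ if there are no such weights. The minimizing weights are those of least squares.

**Lemma 1.** *For all $N,n\ge1$, both $E[\min\{1,h_N(X_0)\}]$, where $X_0$ is a new copy of $X$, and $E[\min\{1,h_N(x_0)\}]$ are at most $CN^d/n$.*

*Proof.* The first bound uses the exchangeability argument of Forster and Warmuth (2002) and Mourtada et al. (2021). Let $\Pi$ be the hat matrix for $X_0,\ldots,X_n$, and put $H=\Pi_{00}$. If $H\le1/2$, the weights $\Pi_{0i}/(1-H)$ are admissible and have sum of squares $H/(1-H)$. Thus $\min\{1,h_N(X_0)\}\le2H$ in all cases. Exchangeability gives $E(H)\le(N+1)^d/(n+1)$.

For the second bound, choose $s>0$ with $x_0+[-2s,2s]^d\subset\mathcal X$, and draw $\Xi$ independently and uniformly from $[-s,s]^d$. Given $\Xi$, condition (M1) allows us to mark each observation with probability $c=(2s)^d/K$ in such a way that the marked points are uniform on $x_0-\Xi+[-s,s]^d$. Discarding the unmarked points can only increase $h_N(x_0)$, and translating all points by $\Xi-x_0$ leaves it unchanged. After translation, $x_0$ and the $n'$ marked points are independent and uniform on $[-s,s]^d$. The first argument now applies, and $E\{1/(n'+1)\}\le1/(cn)$. ∎

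The function $q_j(x)=E\{f_j(Z)\mid X=x\}$ is a polynomial of degree at most $10\cdot2^j$. Put $\varepsilon_j=\hat q_j-q_j$ and $\bar h_j=\min(1,h_{10\cdot2^j})$. For $j\le l$,

$$
|E\{\varepsilon_j(x)\varepsilon_l(x)\mid X_1,\ldots,X_n\}|\le C2^{-j-l(1+\alpha)}\{\bar h_j(x)\bar h_l(x)\}^{1/2}.
$$

To see this, suppose first that both fits are retained. They are conditionally unbiased, and the bound follows from (4) and the Cauchy–Schwarz inequality. If exactly one is retained, the left side is zero. If neither is retained, the left side is $|q_j(x)q_l(x)|$, and (4) applies again.

By Lemma 1, the mean squared error of $\sum_j\hat q_j$ as an estimator of $\sum_jq_j$, either at $x_0$ or integrated, is at most

$$
\frac Cn\sum_{j\le l\le J}2^{j(d/2-1)+l(d/2-1-\alpha)}\le\frac Cn\times
\begin{cases}
1,&d<2+\alpha,\\
\log T,&(d,\alpha)=(3,1),\\
T^{d-2-\alpha},&d>2+\alpha.
\end{cases}\tag{5}
$$

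Setting $\hat g=0$ adds a squared bias of $O(T^{-2-2\alpha})$. Take $T\asymp n^{1/2}$ if $d=1$, and $T\asymp n^{1/(d+\alpha)}$ otherwise. This proves the upper bounds in Theorem 1 except for $(d,\alpha)=(2,0)$. It also proves those in Theorem 2 for $d<2+\alpha$ and for $(d,\alpha)=(3,1)$.

### S3. The pointwise upper bound for $(d,\alpha)=(2,0)$

Take $T=2^J\asymp n^{1/2}$ and $\lambda=\lceil\log_2J\rceil$. Define the polynomial

$$
B_N(z)=\mathrm{pr}[\mathrm{Binomial}\{2\lambda-1,1-F_N(z)\}\ge\lambda].
$$

A union bound gives $B_N\le\{4(1-F_N)\}^\lambda$ and $1-B_N\le(4F_N)^\lambda$. By (1), for $\lambda\ge2$ we have $1-B_N(z)\le C(1+N|z|)^{-4}$. Also $B_N(z)\le2^{-\lambda}$ whenever $N|z|\le c_0$, for an absolute constant $c_0>0$.

In this section only, replace $p_N$ by $B_Np_N$ in the definitions of $f_j$ and $e_T=|z|-p_T$. Then (3) still holds with constants independent of $\lambda$, and $0\le e_T\le C/T$. The degree of $f_j$ is now $O(\lambda2^j)$, and $|f_j(z)|\le2^{-\lambda}|z|$ for $2^j|z|\le c_0$.

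Let $\Omega_j(x)$ be the product of $F_N(t/2)^\lambda$ over the two coordinates $t$ of $x-x_0$, where $N=\lceil8/c_0\rceil2^j$. Then $\Omega_j(x_0)=1$ and $0\le\Omega_j\le1$ on $\mathcal X$. Moreover, $\Omega_j(x)\le4^{-\lambda}$ if $\|x-x_0\|_\infty>c_02^{-j-1}$. For every $x\in\mathcal X$,

$$
\Omega_j(x)^2\,2^j|f_j(U+V^\top x)|\le C\{b_j(U+V^\top x_0)+2^{-\lambda}\}. \tag{6}
$$

This is immediate if $\|x-x_0\|_\infty>c_02^{-j-1}$ or $|U+V^\top x|\le c_02^{-j}$. Otherwise $|U+V^\top x_0|/|U+V^\top x|\in[1/2,3/2]$, and it follows from (3).

The regression of $\Omega_j(X)f_j(Z)$ on $X$ is a polynomial of degree $O(\lambda2^j)$ whose value at $x_0$ is $q_j(x_0)$. Estimate this value by least squares with that degree, using weights $w_{ji}$ with sum of squares $h_j$. Discard the fit if $h_j>1$.

Put $\bar b_j=E\{b_j(U+V^\top x_0)\}$, so that $\sum_j\bar b_j\le C$. By (3) and the Cauchy–Schwarz inequality, any numbers $t_j$ satisfy

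$$
\Big\{\sum_jt_jf_j(z)\Big\}^2\le C\sum_jt_j^22^{-j}|f_j(z)|.
$$

Apply this to each observation with $t_j=w_{ji}\Omega_j(X_i)$, and use (6). The conditional variance of the sum of the retained fits is then at most $C\sum_{h_j\le1}4^{-j}h_j(\bar b_j+2^{-\lambda})$. The squared bias from the discarded fits is at most

$$
C\Big(\sum_{h_j>1}2^{-j}\bar b_j\Big)^2\le C\sum_{h_j>1}4^{-j}\bar b_j .
$$

Lemma 1 gives $E\{\min(1,h_j)\}\le C\lambda^24^j/n$. The total risk is therefore at most

$$
C\lambda^2n^{-1}(1+J2^{-\lambda})+CT^{-2}\le Cn^{-1}(\log\log n)^2 .
$$

### S4. The remaining integrated upper bounds

Suppose $d>2+\alpha$ or $(d,\alpha)=(2,0)$. Take $T\asymp n^{1/(2d+1-\alpha)}$ and use least squares in Step MQ2c. We show that both parts of the estimator have integrated risk $O(T^{-d-3})$, which is the rate claimed.

*The polynomial part.* For $d>2+\alpha$, the bound follows from (5). For $(d,\alpha)=(2,0)$, we have $T\asymp n^{1/5}$. Let $\Lambda_j(x)$ be the vector of orthonormal product Legendre polynomials of degree at most $10\cdot2^j$. Then

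$$
\|\Lambda_j(x)\|^2\le C\min\{16^j,4^j\kappa(x)\},
$$

where $\kappa(x)$ is the product of $(1-t^2)^{-1/2}$ over the coordinates $t$ of $x$ (Szegő, 1975, Theorem 7.3.3). The function $\kappa$ is integrable.

By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the empirical Gram matrix of $\Lambda_J$ has smallest eigenvalue at least $1/(2K)$, except with probability $CT^2\exp(-cn/T^4)$. The same then holds for every $\Lambda_j$ with $j\le J$. On this event no fit is discarded, for large $n$, and $\int w_{ji}(x)^2dx\le Cn^{-2}4^j\kappa(X_i)$. By Minkowski's inequality and (3), the conditional integrated variance is at most

$$
Cn^{-2}\sum_i\kappa(X_i)\sup_z\Big\{\sum_j2^j|f_j(z)|\Big\}^2\le Cn^{-2}\sum_i\kappa(X_i).
$$

Its expectation is $O(1/n)=O(T^{-5})$.

*The remainder.* Put $R=e_T(Z)$, $g_*(x)=E(R\mid X=x)$ and $\bar g=C_1T^{-1-\alpha}$. By (2) and (4), $g_*\in\mathcal C$, $0\le R\le C/T$ and $E(R^2\mid X)\le CT^{-2-\alpha}$. The class $\mathcal C$ is compact in the uniform norm, so $\hat g$ exists. Define

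$$
\ell_g=\{(R-g)^2-(R-g_*)^2\}/\tau=(g-g_*)(g+g_*-2R)/\tau,\qquad \tau=C_2T^{-2-\alpha}.
$$

For large enough $C_2$, we have $|\ell_g|\le1$ and $E(\ell_g^2)\le E(\ell_g)=E\{(g-g_*)^2\}/\tau$.

We use two entropy bounds. For any finitely supported probability measure, the indicators of halfspaces in $\mathbb R^d$ have $L_2$ covering numbers at most $C\epsilon^{-2d}$ (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Their closed symmetric convex hull therefore has metric entropy at most $C\epsilon^{-2\gamma}$, where $\gamma=d/(d+1)$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).

Since $e_T(z)=\int_{-1}^11(z>t)e_T'(t)\,dt$, (2) places $\mathcal C$ in $C/T$ times this hull. Also $|\ell_g-\ell_{g'}|\le2(R+\bar g)|g-g'|/\tau$. Apply the entropy bound to the empirical measure reweighted by $(R_i+\bar g)^2$, and write $E_n$ for the empirical mean. The class $\{\ell_g\}$ then has empirical $L_2$ entropy at most $C(\Theta/\epsilon)^{2\gamma}$, where

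$$
\Theta^2=E_n\{(R+\bar g)^2\}/(T\tau)^2,\qquad E(\Theta^2)\le CT^\alpha .
$$

Let $\Psi(s)$ be the expected supremum of $n^{-1}\sum_i\sigma_i\ell_g(X_i,Z_i)$ over $E(\ell_g)\le s$, where the $\sigma_i$ are independent random signs. By symmetrization and contraction, the expected supremum of $E_n(\ell_g^2)$ over this set is at most $s+4\Psi(s)$. Dudley's entropy bound and Hölder's inequality give

$$
\Psi(s)\le Cn^{-1/2}T^{\alpha\gamma/2}\{s+4\Psi(s)\}^{(1-\gamma)/2}.
$$

Put $s_0=(T^{\alpha\gamma}/n)^{1/(1+\gamma)}\asymp T^{\alpha-d-1}$. Considering separately the cases $\Psi(s)\le s$ and $\Psi(s)>s$ yields $\Psi(s)\le C(s_0s)^{1/2}$ for $s\ge s_0$.

For a class with this property and with $|\ell|\le1$ and $E(\ell^2)\le E(\ell)$, Theorem 3.3 of Bartlett et al. (2005) gives the following. With probability at least $1-e^{-t}$, every $\ell$ with $E_n(\ell)\le0$ has $E(\ell)\le C(s_0+t/n)$. Since $E_n(\ell_{\hat g})\le0$ and $s_0\ge1/n$, the integrated risk of $\hat g$ is at most $C\tau s_0\le CT^{-d-3}$. This completes the upper bounds.

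### S5. Preparation for the lower bounds

Take $X_1=X$ uniform on $\mathcal X$. Let the first coordinate of $X_2$ be a random affine function $Z$ of $X$, let the other coordinates be independent and uniform on $[-1,1]$, and set $Y=A_2Z$. Then $Q_1(x,a)=E(|Z|\mid X=x,A_1=a)$. In every construction below, the coefficients of $Z$ are bounded and its conditional variance is bounded away from zero, by constants depending only on $d$. Thus (M1)–(M3) hold for large $K$.

Put $M=2d+2$ and $L=1+4d^{1/2}$. Choose an even, infinitely differentiable function $\psi_0$ supported on $[-1,1]$ and equal to $w^M/M!$ for $|w|\le1/2$. Let $\psi=\psi_0^{(M)}$ and $\eta=\psi''/2$. Then $\psi(0)=1$, the function $\eta$ is even and vanishes on $[-1/2,1/2]$, and

$$
\int w^i\eta(w)\,dw=0\quad(0\le i\le M+1),\qquad\int|t-w|\eta(w)\,dw=\psi(t). \tag{7}
$$

Let $\rho$ be a smooth function supported in the ball of radius 2 in $\mathbb R$ or $\mathbb R^d$, and let $\|\rho\|_{C^M}$ be the largest supremum of its derivatives of order at most $M$. Then

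$$
\Big|\int\eta(t-b^\top v)\rho(v)\,dv\Big|\le C\|\rho\|_{C^M}(1+|t|+\|b\|)^{-M}. \tag{8}
$$

Indeed, the integral vanishes unless $|t|\le1+2\|b\|$, and for $\|b\|\ge1$ we integrate by parts $M$ times in the direction of $b$.

Finally, let $\nu_T$ be the probability density on $[-L,L]$ proportional to $1+T^{1-\alpha}(1+T|u|)^{-2}$. Its normalizing constant lies in $[2L,2L+2]$. It gives any interval of length $2t\le2$ probability at most $C\{t+T^{-\alpha}\min(1,Tt)\}\le Ct^\alpha$.

### S6. Lower bounds in Theorem 1 and proof of Proposition 1

We use the two-point bound. If two laws have chi-squared divergence $O(1/n)$ per observation and their targets differ by $s$, the minimax mean squared error is at least $cs^2$ (Tsybakov, 2009, Theorem 2.2).

Write $y=x-x_0$, $Z=U+V^\top y$ and $r=|z|+\|y\|$, so that the target is $E|U|$. Only the law of $(U,V)$ in arm $a_0$ is perturbed. Fix a smooth probability density $\rho_0$ supported on the unit ball and positive in its interior. All the perturbations of the conditional density of $Z$ below vanish unless $|z|\le1+\|y\|$, in which case $r\le L$.

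*The cases $d<2+\alpha$ and $d>2+\alpha$.* Compare the densities

$$
\nu_T(u)\rho_0(v),\qquad\{\nu_T(u)+\epsilon T^{1-\alpha}\eta(Tu)\}\rho_0(v).
$$

For small $\epsilon$, the second is nonnegative and at most twice the first, so both satisfy (M4). By (7), the targets differ by $\epsilon T^{-1-\alpha}$.

Under the first law, the conditional density of $Z$ is at least $cT^{1-\alpha}(1+Tr)^{-2}$ for $r\le L$. By (8), the perturbation changes it by at most $C\epsilon T^{1-\alpha}(1+Tr)^{-M}$. The divergence is therefore at most

$$
C\epsilon^2T^{1-\alpha}\iint(1+Tr)^{2-2M}\,dz\,dy\le C\epsilon^2T^{-d-\alpha}.
$$

Taking $T=1$ and $\epsilon\asymp n^{-1/2}$ gives the bound $c/n$. Taking $T=n^{1/(d+\alpha)}$ with $\epsilon$ fixed gives $cn^{-2(1+\alpha)/(d+\alpha)}$.

*The case $(d,\alpha)=(3,1)$, and Proposition 1.* Let $G_*$ be a law for $(U,V)$ with a smooth, compactly supported, spherically symmetric density that is positive on the closed ball of radius $L$. Under $G_*$, the conditional law of $Z$ is that of $(1+\|y\|^2)^{1/2}U$. This is a location-scale model. Its density is bounded above, and is bounded below on $|z|\le L$.

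Put $T=n^{1/8}$ and $\eta_T(u)=\int_1^TN\eta(Nu)\,dN$. By (7),

$$
\int|u|\eta_T(u)\,du=\log T,\qquad|\eta_T|\le CT^2,\qquad\eta_T(u)=\frac1{2u^2}\quad(1/T\le|u|\le1/2). \tag{9}
$$

For smooth $\rho$ supported on the unit ball, (8) gives

$$
\Big|\int\eta_T(z-v^\top y)\rho(v)\,dv\Big|\le C\|\rho\|_{C^M}(r+1/T)^{-2}. \tag{10}
$$

Add $\epsilon\eta_T(u)\rho_0(v)$ to the density of $G_*$. If $\epsilon T^2\to0$, the result is eventually a probability density satisfying (M4) with $\alpha=1$. The target changes by $\epsilon\log T$. For $d\ge3$, the divergence is at most

$$
C\epsilon^2\int_0^L(r+1/T)^{-4}r^d\,dr\le C\epsilon^2\log T .
$$

The choice $\epsilon=(n\log T)^{-1/2}$ gives the bound $cn^{-1}\log n$.

For Proposition 1, let $P_*$ use $G_*$ in both arms, and define $P_n$ by taking $\epsilon=n^{-1/2}(\log T)^{-3/4}$. The divergence is $o(1/n)$, which proves part 2. The target changes by $n^{-1/2}(\log T)^{1/4}$, which proves part 3. Part 1 follows from the vanishing moments in (7).

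*The case $(d,\alpha)=(2,0)$.* Keep $T$ and $\eta_T$, and let $\lambda$ be a positive integer. We first construct a signed function $\rho$ to replace $\rho_0$.

The polynomial $F(t)=F_\lambda(t_1)F_\lambda(t_2)$ has degree $8\lambda$, with $F(0)=1$ and $\int_{[-1,1]^2}F^2\le C\lambda^{-2}$. Expansion in Legendre polynomials shows that the absolute coefficients of any polynomial $P$ of degree at most $8\lambda$ sum to at most $C^\lambda\|P\|_{L_2([-1/2,1/2]^2)}$. They therefore sum to at most $C^\lambda\|P\|_{L_2(\rho_0)}$.

Define a linear functional on such polynomials in $v$ by requiring, for all $t$ and all $i\le8\lambda$, that it map $(i+1)(v^\top t)^i$ to the homogeneous part of $F(t)$ of degree $i$. Its value on each monomial is a coefficient of $F$ divided by a positive integer. Hence its norm in $L_2(\rho_0)$ is at most $C^\lambda$. Let $P_\lambda$ be the polynomial that represents it in $L_2(\rho_0)$, and put $\rho=P_\lambda\rho_0$. Then $\int\rho=1$ and $\|\rho\|_{C^M}\le C_3^\lambda$ for an absolute constant $C_3$.

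The function

$$
\Phi(t)=\int(1-v^\top t)^{-2}\rho(v)\,dv
$$

has the same Taylor coefficients as $F$ up to degree $8\lambda$. For a sufficiently small absolute constant $c_1\le1/2$ and $\|t\|\le c_1$,

$$
|\Phi(t)-F(t)|\le CC_3^\lambda\sum_{i>8\lambda}(i+1)c_1^i\le C2^{-\lambda}.
$$

Consequently $\int_{\|t\|\le c_1}\Phi^2\le C\lambda^{-2}$.

As the unperturbed law of $(U,V)$, take the equal mixture of four laws:

1. $G_*$;
2. $U=0$, with $V$ uniform on the disc of radius $2/c_1$;
3. $V=0$, with $U$ uniform on $[-2/T,2/T]$;
4. $V=0$, with $U$ having density $(2|u|\log T)^{-1}$ on $1/T\le|u|\le1$.

Perturb it by $\epsilon\eta_T(u)\rho(v)$, which changes the target by $\epsilon\log T$. Let

$$
\mathcal A=\{(z,y):2/T\le|z|\le1/4,\ \|y\|\le c_1|z|\}.
$$

On $\mathcal A$, (9) shows that the conditional density changes by exactly $\epsilon\Phi(y/z)/(2z^2)$, and the fourth component makes the unperturbed density at least $c/(|z|\log T)$.

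Off $\mathcal A$, for $r\le L$, the unperturbed density is at least $c/(r+1/T)$. This follows from the first component if $|z|>1/4$, from the second if $\|y\|>c_1|z|$, and from the third if $|z|<2/T$. Using (10) off $\mathcal A$, the divergence is at most

$$
\begin{aligned}
&C\epsilon^2\left\{\log T\iint_{\mathcal A}|z|^{-3}\Phi(y/z)^2\,dy\,dz+C_3^{2\lambda}\int_0^L(r+1/T)^{-3}r^2\,dr\right\}\\
&\qquad\le C\epsilon^2\{\lambda^{-2}(\log T)^2+C_3^{2\lambda}\log T\}.
\end{aligned}
$$

Choose $\lambda\asymp\log\log n$ with $C_3^{2\lambda}\le(\log T)^{1/2}$, and put $\epsilon=\lambda/(n^{1/2}\log T)$. Then $\epsilon T^2C_3^\lambda\to0$, so the component $G_*$ keeps the perturbed measure nonnegative. The divergence is $O(1/n)$, and the targets differ by $\lambda n^{-1/2}$. This completes the proof of Theorem 1. ∎

### S7. Lower bounds in Theorem 2 and proof of Proposition 2

Let $T\asymp n^{1/(2d+1-\alpha)}$ be a power of two. Put $\mathcal N=\{T\}$ if $\alpha<1$, and $\mathcal N=\{4,8,\ldots,T\}$ if $\alpha=1$. Consider the indices $k=(N,\theta,t)$ with

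$$
N\in\mathcal N,\qquad\theta\in\{N^{-1}\mathbb Z\cap[0,1/(4d)]\}^{d-1},\qquad t\in2N^{-1}\mathbb Z\cap[0,1/4].
$$

There are $m\asymp T^d$ of them. Write $N_k$ for the first entry of $k$, and define

$$
l_k(x)=(1,\theta^\top)x-t,\qquad\phi_k(x)=N_k^{1/2}\psi\{N_kl_k(x)\},\qquad\Sigma=\sum_kN_k^{-3}\asymp\sum_{N\in\mathcal N}N^{d-3}.
$$

On $\mathcal X$, the function $\phi_k$ is supported in the slab $\mathcal S_k=\{x\in\mathcal X:|N_kl_k(x)|\le1\}$. Slabs with the same $(N,\theta)$ have disjoint interiors.

Fix a smooth probability density $\varphi$ supported in the interior of $\mathcal X$ and positive on $[-3/4,3/4]^d$. Since the first coordinate of each point of $\mathcal S_k$ lies in $[-3/4,3/4]$, we have $\int\phi_k^2\varphi\ge c$.

**Lemma 2.** *For all real numbers $s_k$, $\int(\sum_ks_k\phi_k)^2\varphi\le C\sum_ks_k^2$.*

*Proof.* Take $k=(N,\theta,t)$ and $k'=(N',\theta',t')$ with $N\le N'$. In $\int\phi_k\phi_{k'}\varphi$, use $\psi=\psi_0^{(M)}$ to integrate by parts $M$ times, moving derivatives off $\phi_{k'}$.

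Doing so along the first coordinate gains a factor $C(N/N')^M$. Alternatively, choose $i$ maximizing $|\theta_i-\theta_i'|$ and use the derivative $\partial_{i+1}-\theta_i\partial_1$, which annihilates $\phi_k$. This gains a factor $C(N'\|\theta-\theta'\|_\infty)^{-M}$. Hence

$$
\Big|\int\phi_k\phi_{k'}\varphi\Big|\le C(NN')^{1/2}(N'/N+N'\|\theta-\theta'\|_\infty)^{-M}\,\mathrm{vol}(\mathcal S_k\cap\mathcal S_{k'}).
$$

Summing the volumes over either $t$ or $t'$ gives at most $C/N$. Since $N'(\theta-\theta')\in\mathbb Z^{d-1}$, summing next over the corresponding $\theta$ or $\theta'$ gives at most $C(N'/N)^{d-1/2-M}$. This is summable over dyadic levels. The symmetric Gram matrix thus has bounded absolute row sums, and so has bounded operator norm. ∎

*Construction.* For signs $\omega=(\omega_k)$ and a small constant $\epsilon$, generate $Z$ in arm $1$ as follows. With probability $1/2$, draw $Z$ from $\nu_T$, independently of $X$. Otherwise draw $k$ uniformly, draw $W$ from the density $1/2+\epsilon\omega_k\eta(w)$ on $[-1,1]$, draw $S$ independently from a fixed smooth density $\varrho$ supported on $[1,2]$, and set

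$$
Z=\{l_k(X)-W/N_k\}/S.
$$

Use the same construction with $\epsilon=0$ in arm $-1$.

Given $(N,\theta,S)$, the variable $t+W/N$ has density at most 8, so (M4) holds. By (7),

$$
D(x)=Q_1(x,1)-Q_1(x,-1)=\delta_0\sum_k\omega_kN_k^{-3/2}\phi_k(x),\qquad\delta_0=\frac{\epsilon E(1/S)}{2m}.
$$

Division by $S$ changes $D$ only by a constant factor, but it hides the signs except near $z=0$. Specifically, reversing $\omega_k$ changes the conditional density of $Z$ in absolute value by

$$
\frac{\epsilon N_k}m\Big|\int\eta\{N_kl_k(x)-N_kzs\}\,s\varrho(s)\,ds\Big|\le\frac{C\epsilon N_k}m\{1+N_k|z|+N_k|l_k(x)|\}^{-M}, \tag{11}
$$

where we have used (8). The change vanishes for $|z|>2$.

On $|z|\le2$, the component $\nu_T$ makes the conditional density at least $cN_k^{1-\alpha}(1+N_k|z|)^{-2}$, for either choice of $\mathcal N$. The chi-squared divergence per observation is therefore at most $C\epsilon^2m^{-2}N_k^{\alpha-1}\le C\epsilon^2/n$. Reversing one sign thus changes the law of the sample by at most $C\epsilon$ in total variation.

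*Bayes regret.* Give $\omega$ the uniform prior, and let $\hat\omega_k$ be the posterior mean of $\omega_k$. The quantity $E|\hat\omega_k|$ is the total variation distance between the laws of the sample given $\omega_k=1$ and given $\omega_k=-1$. Thus $E(\hat\omega_k^2)\le E|\hat\omega_k|\le C\epsilon$. By Lemma 2, any estimated rule $\hat\pi_1$ satisfies

$$
E\int\hat\pi_1D\varphi\le\delta_0\Big\{E\int\Big(\sum_k\hat\omega_kN_k^{-3/2}\phi_k\Big)^2\varphi\Big\}^{1/2}\le C\delta_0(\epsilon\Sigma)^{1/2}. \tag{12}
$$

Put $\sigma^2(x)=\sum_kN_k^{-3}\phi_k(x)^2$. Disjointness of parallel slabs gives $\sigma^2\le C\Sigma$, while $\int\sigma^2\varphi\ge c\Sigma$. Khintchine's inequality gives

$$
E\int|D|\varphi\ge c\delta_0\int\sigma\varphi\ge c\delta_0\Sigma^{1/2}. \tag{13}
$$

The first-stage loss at $x$ is $\{|D(x)|-\hat\pi_1(x)D(x)\}/2$, which is nonnegative, and $\varphi$ is bounded. For sufficiently small fixed $\epsilon$, (12) and (13) show that the Bayes first-stage loss is at least

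$$
cT^{-d}\Big(\sum_{N\in\mathcal N}N^{d-3}\Big)^{1/2}. \tag{14}
$$

For $d>2+\alpha$, this is of order $T^{-(d+3)/2}$. For $\alpha=1$, it is of order $(n^{-1}\log n)^{1/2}$ when $d=3$ and $n^{-1/2}$ when $d\le2$. The last bound extends to every $\alpha$ because $\mathscr P_1\subset\mathscr P_\alpha$. Together with Section S1, this completes the proof of Theorem 2. ∎

*Proof of Proposition 2.* Use the same construction with $\alpha=1$, $\mathcal N=\{T\}$ and $T\asymp n^{1/(2d+3)}$. Let the main effect $\mu$ be the second coordinate of $X_2$, and set $Y=\mu+A_2Z$. In the first mixture component, draw $\mu$ independently and uniformly from $[-2L,2L]$. In the second, draw it independently from the triangular density $f(t)=\max(1-|t|,0)$. These laws lie in $\mathscr P_1$, and $D$ is unchanged.

Let $d_k(z,x)$ be the signed change in the conditional density of $Z$ on reversing $\omega_k$. It integrates to zero in $z$. By (11), the conditional density of $\tilde Y=\mu+|Z|$ at $t$ changes by

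$$
\Big|\int\{f(t-|z|)-f(t)\}d_k(z,x)\,dz\Big|\le\int|z|\,|d_k(z,x)|\,dz\le\frac{C\epsilon}{mT}\{1+T|l_k(x)|\}^{2-M}.
$$

The change vanishes outside $[-1,3]$, where the first component bounds the density of $\tilde Y$ away from zero. The divergence for one triple $(X_1,A_1,\tilde Y)$ is therefore at most $C\epsilon^2m^{-2}T^{-3}\le C\epsilon^2/n$.

Inequalities (12)–(14), with posterior means now computed from the triples, give a first-stage loss of at least $cT^{-(d+3)/2}$. Both claims follow. ∎

## References

Bartlett PL, Bousquet O, Mendelson S. Local Rademacher complexities. *Annals of Statistics*. 2005; 33:1497–1537.

Beran R, Hall P. Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics*. 1992; 20:1970–1984.

Cai TT, Low MG. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*. 2011; 39:1012–1041.

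Escanciano JC. Irregular identification of structural models with nonparametric unobserved heterogeneity. arXiv:2005.08611. 2020.

Forster J, Warmuth MK. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*. 2002; 64:76–102.

Gaillac C, Gautier E. Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli*. 2022; 28:504–524.

Haussler D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*. 1995; 69:217–232.

Hoderlein S, Klemelä J, Mammen E. Analyzing the random coefficient model nonparametrically. *Econometric Theory*. 2010; 26:804–837.

Holzmann H, Meister A. Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli*. 2020; 26:2790–2814.

Laber EB, Linn KA, Stefanski LA. Interactive model building for Q-learning. *Biometrika*. 2014; 101:831–847.

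Lee JN, Kong W, Pacchiano A, Muthukumar V, Brunskill E. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451. 2023.

Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*. 1999; 113:221–253.

Matoušek J. *Geometric Discrepancy: An Illustrated Guide*. Berlin: Springer; 1999.

Mourtada J, Vaškevičius T, Zhivotovskiy N. Distribution-free robust linear regression. *Mathematical Statistics and Learning*. 2021; 4:253–292.

Murphy SA. A generalization error for Q-learning. *Journal of Machine Learning Research*. 2005; 6:1073–1097.

Parhi R, Nowak RD. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory*. 2023; 69:1125–1140.

Qian M, Murphy SA. Performance guarantees for individualized treatment rules. *Annals of Statistics*. 2011; 39:1180–1210.

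Robins JM. Optimal structural nested models for optimal sequential decisions. In: *Proceedings of the Second Seattle Symposium in Biostatistics*. New York: Springer; 2004. p. 189–326.

Siegel JW, Xu J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*. 2024; 24:481–537.

Szegő G. *Orthogonal Polynomials*. 4th edition. Providence: American Mathematical Society; 1975.

Tropp JA. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*. 2012; 12:389–434.

Tsybakov AB. *Introduction to Nonparametric Estimation*. New York: Springer; 2009.

van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. New York: Springer; 1996.

Yang Y, Zhou DX. Nonparametric regression using over-parameterized shallow ReLU neural networks. *Journal of Machine Learning Research*. 2024; 25. arXiv:2306.08321.
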